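# Distributed Submodular Maximization under Matroid Constraints via Priced Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assadi, Bateni and Mirrokni showed that two rounds of MapReduce suffice to match the greedy guarantee for weighted matching, and asked whether this extends to constrained submodular maximization. We study their question for $p$-matchoids, which include intersections of $p$ matroids and matchings in hypergraphs of rank $p$. For monotone submodular objectives, the greedy ratio is $p+1$, while the standard two-round version of greedy guarantees $2p+2$.

We give randomized two-round algorithms with expected ratio $p+\varepsilon$ for nonnegative linear objectives, and $2+\varepsilon$ for monotone submodular objectives over one matroid. Both match greedy up to $\varepsilon$. For monotone submodular objectives and arbitrary $p$ we obtain $p+2+\varepsilon$. For fixed $p$ we also obtain $\frac34p+O(p^{4/5})$, so two rounds **beat the sequential greedy guarantee** once $p$ is a sufficiently large constant. For fixed $p$ and $\varepsilon$, all the algorithms take polynomial time and $\widetilde O(\sqrt{nr})$ memory per machine, where $n$ is the number of elements and $r$ bounds the size of a solution. None of them replicates the input across machines.

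## 1 Introduction

Many selection problems ask for a valuable set of items that obeys several independence constraints at once. Examples are matchings, assignments and data summaries with quotas. A *$p$-matchoid* is a collection of matroid constraints in which each item takes part in at most $p$. For such constraints, the greedy algorithm is a $p$-approximation for linear objectives and a $(p+1)$-approximation for monotone submodular ones [FNW78].

When the input is spread over many machines, a common approach is to run greedy on each machine and then again on the union of the outputs. This takes two rounds. Its analysis pays the greedy ratio twice: once for the optimal items that the machines discard, and once for those that reach the last machine.

We show how to pay essentially once. A solution from the first round defines *prices*. Discarded items are worth no more than their price, and the second round recovers a share of what the surviving items are worth above theirs. Both groups draw on a single budget.

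### 1.1 Background and Related Work

Randomized composable coresets originate in [MZ15, BENW15] and were applied to matchings in [AK17]. For $p$-matchoids, the analysis of Barbosa et al. [BENW15] gives ratio $p+1+\beta$ in two rounds if the last machine runs a $\beta$-approximation. Their later framework [BENW16] approaches the greedy ratio, with a number of rounds that grows as $\varepsilon$ shrinks. Stronger two-round results are known for a cardinality constraint [MZ15, LV19].

The closest work is that of Assadi, Bateni and Mirrokni [ABM19]. They obtain ratio $2+\varepsilon$ for weighted matching by sending each edge to several machines and solving the final instance almost optimally. With greedy post-processing, their bound is $3+\varepsilon$.

| Reference | Objective and constraint | Ratio | Rounds |
|---|---|---|---|
| [BENW16] | submodular, $p$-matchoid | $p+1+\varepsilon$ | $O_p(1/\varepsilon)$ |
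| [BENW15] | submodular, $p$-matchoid | $p+1+\beta$ | 2 |
| [BENW15] with [CCPV11] | submodular, one matroid | $3.59$ | 2 |
| [ABM19] | linear, graph matching | $2+\varepsilon$ | 2 |
| **Theorem 1** | linear, $p$-matchoid | $p+\varepsilon$ | 2 |
| **Theorem 1** | submodular, $p$-matchoid | $p+2+\varepsilon$ | 2 |
| **Theorem 2** | submodular, $p$-matchoid, fixed $p$ | $\frac34p+O(p^{4/5})$ | 2 |
| **Theorem 3** | submodular, one matroid | $2+\varepsilon$ | 2 |

*Table 1: MapReduce guarantees. All objectives are monotone.*

In the sequential setting, local search improves the greedy ratio for matroid intersection by about one [LSV10]. Improvements by a constant factor for large $p$ are recent [ST25, FW26, ST26]. Related constraints have also been studied in streams [GJS21, BFLS26, Str26a, Str26b]. There, an item can be tested against a state that reflects every earlier item, which machines working simultaneously cannot do.

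### 1.2 Our Contribution

Theorems 1 and 3 answer the question of [ABM19] positively for linear objectives over every $p$-matchoid, and for monotone submodular objectives over a general matroid. Theorem 2 answers it for monotone submodular objectives and every sufficiently large fixed $p$, with a ratio better than the one asked for.

One gap remains. For submodular objectives and $2\le p<p_0$, where $p_0$ is a large absolute constant, our ratio $p+2+\varepsilon$ falls short of greedy by about one. We also do not address general $p$-systems, or the better ratio that greedy has under a cardinality constraint.

**Comparison with prior work.**

- The bound $p+1+\beta$ is at least $p+2$ even if the last machine solves its instance exactly. Theorem 1 reaches this value, up to $\varepsilon$, with two greedy computations. Theorem 2 goes below it by a constant factor for large $p$.
- For weighted matching, Theorem 1 gives ratio $2+\varepsilon$ without replication and without a near-optimal matching algorithm. Our coresets are larger than those of [ABM19] by a factor $\mathrm{poly}(1/\varepsilon)\log n$.

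**Sources of the techniques.** Our filtering step combines sample-and-prune [KMVV13] with the distinction between often and rarely selected elements used in [ABM19]. The prices are related to gain weights [LPP08] and to local ratio [PS17, GJS21], and their exchange property is that of valuated matroids [DW92]. Scaling costs inside a greedy rule appears in [NET21].

Section 4 follows the idea of local search over decreasing thresholds [ST25, FW26, ST26], and builds representative sets in the manner of [HW23]. We claim no novelty for its sequential guarantee. Our contribution there is a guarantee in terms of prices that also covers elements the search never saw. Section 5 uses non-oblivious local search [FW14] with the potential of the Shapley value [HM89].

## 2 Preliminaries

Let $E$ be a set of $n$ elements. A $p$-matchoid consists of matroids $M_i$ on subsets $E_i\subseteq E$, with each element in at least one and at most $p$ of the $E_i$. Write $X_i:=X\cap E_i$. A set $X$ is *feasible* if every $X_i$ is independent in $M_i$. We assume that singletons are feasible and that we are given an upper bound $r\le n$ on the size of feasible sets.

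The objective $f$ is monotone and submodular, with $f(\emptyset)=0$. For any set function $h$, let $h(X\mid Y):=h(X\cup Y)-h(Y)$. Fix an optimal solution $O$ and put $\mathrm{opt}:=f(O)$. A random feasible set $T$ is a $\rho$-approximation if $\rho\,\mathbb E f(T)\ge \mathrm{opt}$.

**Greedy algorithm.** $\mathsf{Greedy}(R)$ starts from the empty set. While some element of $R$ can be added feasibly, it adds one of largest marginal value.

**MapReduce framework.** We count rounds as in [BENW15, ABM19]. In the first round, each element goes to one of $k:=\max\{2,\lceil\sqrt{n/r}\rceil\}$ machines, independently and uniformly. Each machine selects a coreset. In the second round, one machine receives the union $H$ of the coresets and outputs a solution. Machines have value and independence oracles for the elements they hold. Memory is measured in elements and numbers received.

### 2.1 Randomized Composable Coresets

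All our coresets come from one construction.

**Definition.** A *summary rule of size $s$* maps each $R\subseteq E$, possibly at random, to a *summary* consisting of at most $s$ elements of $R$ and $O(s)$ further words. The summary determines sets $C\subseteq C^+\subseteq E$ such that:

1. $R\subseteq C$;
2. at most $n^{O(s)}$ different sets $C$ can arise;
3. given the summary, a test accepts every element of $C$ and rejects every element outside $C^+$.

Elements of $C^+$ are called *dominated*. Except in Section 5, we have $C^+=C$.

Fix $\delta\in(0,1/2]$ and let $t:=\lceil 8\ln(2/\delta)/\delta\rceil$. Define $q$ by $(1-q)^t=1-1/k$. Then $1/k\le tq\le 2/k$.

> **Coreset of a machine with input $V$.**
>
> 1. For each $e\in V$, independently draw $I_e\subseteq[t]$ by including each index with probability $q$, conditioned on $I_e\neq\emptyset$. Let $R_j:=\{e\in V:j\in I_e\}$.
> 2. Summarize each of $R_1,\dots,R_t$, using independent coins.
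> 3. Output the summaries, and every element of $V$ that at least one of them rejects.

We call the first summary of the first machine the *reference summary*.

**Lemma 2.1.** *With high probability, each machine outputs $O(t^2s\log n)$ words. Let $C^+$ belong to the reference summary, and put*
$$A:=O\cap H,\qquad B:=(O\cap C^+)\setminus H.$$
*Then $\mathbb E f(A\cup B)\ge(1-\delta)\,\mathrm{opt}$.*

*Proof.* On any one machine, $R_1,\dots,R_t$ are independent samples of $E$ at rate $q$. A fixed set $C$ that misses more than $L$ elements contains $R_j$ with probability at most $e^{-qL}$. By a union bound, with high probability every computed summary satisfies $|E\setminus C|=O(s\log n/q)$.

Condition on $R_j$ and its summary. Each element outside $C$ then lies in $V$ independently, with probability at most $1/k$. By the Chernoff bound, this summary rejects $O(ts\log n)$ elements of $V$. Summing over $j$ proves the size bound.

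Now fix $o\in O$. Let $\pi$ be the probability that the summary of a rate-$q$ sample of $E-o$ fails to dominate $o$. If $\pi\le\delta$, the reference summary dominates $o$ with probability at least $1-\delta$.

Suppose $\pi>\delta$. Since $\mathbb E|I_o|=ktq\le2$, we have $|I_o|\le t/2$ except with probability $4/t$. Given the machine of $o$ and the set $I_o$, each sample with index outside $I_o$ independently fails to dominate $o$ with probability $\pi$. Hence
$$\Pr(o\notin H)\le 4/t+e^{-\delta t/2}\le\delta .$$

In both cases $\Pr(o\in A\cup B)\ge1-\delta$. Ordering $O$ arbitrarily and using submodularity,
$$\mathbb E f(A\cup B)\ge\sum_{o\in O}\Pr(o\in A\cup B)\,f(o\mid O_{<o})\ge(1-\delta)\,\mathrm{opt}.\qquad\blacksquare$$

The memory per machine is $O(n/k+kt^2s\log n)$ with high probability. It remains to find, from $H$ and the reference summary, a solution that competes with $A\cup B$.

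## 3 A Priced Greedy Algorithm

**Theorem 1.** *For every $p\ge1$ and $\varepsilon\in(0,1)$, there is a randomized polynomial-time two-round algorithm for $p$-matchoids with expected ratio*

- *$p+\varepsilon$ for nonnegative linear objectives, and*
- *$p+2+\varepsilon$ for monotone submodular objectives.*

*With high probability, it uses $\sqrt{nr}\cdot\mathrm{poly}(p/\varepsilon)\cdot\log n$ memory per machine.*

**Notation.** A *weighted solution* $(S,w)$ is a feasible set $S$ with nonnegative weights. It is *supported* if, in some order of $S$, we have $w(s)\le f(s\mid S_{<s})$ for every $s$. In that case $f(K)\ge w(K)$ for all $K\subseteq S$.

**Definition (Price).** For a feasible set $X$, let $\ell_i(X)$ be the least weight of a set $D\subseteq S_i$ such that $S_i\setminus D$ is disjoint from $X$ and $X_i\cup(S_i\setminus D)$ is independent in $M_i$. The *price* of $X$ is $\ell(X):=\sum_i\ell_i(X)$.

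**Overview.** Prices are superadditive, and no feasible set costs more than $p\,w(S)$. So whatever $B$ uses of this budget is unavailable to $A$. The second round maximizes value minus price, and then removes elements of $S$ to make room for its choices. The main task is to show that greedy works for this objective, although prices rise as it proceeds.

### 3.1 Properties of Prices

Let $S^{\ge\tau}:=\{s\in S:w(s)\ge\tau\}$. Running the matroid greedy algorithm on $S_i\setminus X$ in $M_i/X_i$ computes $\ell_i(X)$ and shows that
$$\ell_i(X)=\int_0^\infty\Big(|X_i|+|S_i^{\ge\tau}|-\operatorname{rank}_i\big(X_i\cup S_i^{\ge\tau}\big)\Big)\,d\tau.\tag{1}$$

**Claim 3.1.** *On the subsets of any feasible set, each $\ell_i$ is monotone and supermodular, with $\ell_i(\emptyset)=0$. Moreover:*

*(a) If $A$ and $B$ are disjoint and $A\cup B$ is feasible, then $\sum_{o\in B}\ell(o)\le\ell(B)$ and $\ell(A)+\ell(B)\le p\,w(S)$.*

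*(b) For feasible $X$, one can compute $K\subseteq S\setminus X$ such that $X\cup K$ is feasible and $w(S\setminus K)\le\ell(X)$.*

*Proof.* The first sentence follows from (1), since rank is submodular and grows by at most one per element. The integrand is at most $|S_i^{\ge\tau}|$, so $\ell(X)\le\sum_iw(S_i)\le p\,w(S)$. Together with supermodularity, this gives (a). For (b), delete from $S$ an optimal set $D$ for each matroid. $\blacksquare$

**Lemma 3.2 (Exchange).** *Let $N\subseteq Y$ be feasible, and let $e\notin N$ with $N+e$ feasible. There is a set $Q\subseteq Y\setminus N$ with $|Q|\le p$ such that $Y':=(Y\setminus Q)+e$ is feasible and*
$$\sum_{o\in Q}\ell(o\mid N)+\ell(Y')\le\ell(Y)+\ell(e\mid N).$$

*Proof.* If $e\in Y$, take $Q=\{e\}$. Suppose $e\notin Y$. For each $i$, we first find $J(i)\subseteq Y_i\setminus N$, of size at most one, such that $(Y\setminus J(i))+e$ is independent on $E_i$ and
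$$\ell_i(J(i)\mid N)+\ell_i\big((Y\setminus J(i))+e\big)\le\ell_i(Y)+\ell_i(e\mid N).\tag{2}$$
Here $\ell_i$ only needs its argument to be independent on $E_i$. If $e\notin E_i$, take $J(i)=\emptyset$.

Otherwise, replace the elements of $S_i$ by new parallel copies. Let $P=N_i+e+K$ and $P'=Y_i+K'$ be the independent sets attaining $\ell_i(N+e)$ and $\ell_i(Y)$, where $K$ and $K'$ are the retained copies.

If $P'+e$ is independent, move $e$ from $P$ to $P'$. If it is not, the circuit in $P'+e$ contains an element $u\ne e$ outside $\operatorname{span}(P-e)$, because $e\notin\operatorname{span}(P-e)$. Then $P-e+u$ and $P'-u+e$ are both independent, and we exchange $e$ with $u$.

In either case, the total weight of retained copies in the two sets is unchanged. This proves (2), with $J(i)=\{u\}$ if an element $u\in Y$ was exchanged and $J(i)=\emptyset$ otherwise.

Let $Q:=\bigcup_iJ(i)$. By supermodularity, deleting each further element $o\in Q\setminus J(i)$ from $(Y\setminus J(i))+e$ lowers $\ell_i$ by at least $\ell_i(o\mid N)$. Summing (2) over $i$ completes the proof. $\blacksquare$

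### 3.2 Post-processing

> **$\mathsf{PricedGreedy}(H,S,w)$.**
>
> 1. For a linear objective, set $h:=f$ and $\kappa:=1$. In the general version, set $h:=f(\cdot\mid S)$ and $\kappa:=1+1/p$.
> 2. Start with $N=\emptyset$. Among $e\in H\setminus N$ with $N+e$ feasible, add one of largest *gain* $h(e\mid N)-\kappa\,\ell(e\mid N)$. Repeat while the largest gain is positive.
> 3. Return $T:=N\cup K$, where $K$ is given by Claim 3.1(b).

**Lemma 3.3.** *Let $(S,w)$ be supported and let $A\subseteq H$ be feasible. Then $f(T)\ge w(S)$, and the general version satisfies*
$$f(A\mid S)\le(1+1/p)\,\ell(A)+(p+1)\big(f(T)-w(S)\big).\tag{3}$$
*The linear version satisfies*
$$f(A)\le\ell(A)+p\big(f(T)-w(S)\big).\tag{4}$$

*Proof.* Let $e_1,\dots,e_m$ be the chosen elements, $g_1,\dots,g_m>0$ their gains, and $N^j:=\{e_1,\dots,e_j\}$. Start from $Y^0:=A$. Apply Lemma 3.2 to $N^{j-1}\subseteq Y^{j-1}$ and $e_j$, obtaining $Q^j$ and $Y^j\supseteq N^j$. Finally let $Q^{m+1}:=Y^m\setminus N$.

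The sets $Q^1,\dots,Q^{m+1}$ partition $A$. Telescoping Lemma 3.2, and using supermodularity for the last set,
$$\sum_{j=1}^{m+1}\sum_{o\in Q^j}\ell(o\mid N^{j-1})\le\big(\ell(A)-\ell(Y^m)+\ell(N)\big)+\big(\ell(Y^m)-\ell(N)\big)=\ell(A).$$

Each $o\in Q^j$ could have been added to $N^{j-1}$. Its gain was therefore at most $g_j$ if $j\le m$, and at most zero if $j=m+1$. Since $|Q^j|\le p$ for $j\le m$,
$$\sum_{j=1}^{m+1}\sum_{o\in Q^j}h(o\mid N^{j-1})\le\kappa\,\ell(A)+p\big(h(N)-\kappa\,\ell(N)\big).\tag{5}$$

In both versions,
$$f(T)\ge f(K)+h(N)\ge w(S)+h(N)-\ell(N),$$
and $h(N)-\ell(N)\ge0$ because all gains are positive.

In the linear version, the left side of (5) is $f(A)$, which gives (4). In the general version, it is at least $h(A\mid N)\ge h(A)-h(N)$. As $p\kappa=p+1$, we obtain (3). $\blacksquare$

### 3.3 Proof of Theorem 1

The summary of $R$ is $S:=\mathsf{Greedy}(R)$, with $w(s)$ the marginal value of $s$ when it was chosen. This is a supported solution with $w(S)=f(S)$. Define
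$$C:=\{e\in E: f(e\mid S)\le\ell(e)\}.$$

We check that $R\subseteq C$. Clearly $S\subseteq C$. For $e\in R\setminus S$, let $s$ be the first choice after which $e$ could not be added. Then $f(e\mid S)\le w(s)$. The greedy weights are non-increasing, so in some matroid $e$ is spanned by $S_i^{\ge\tau}$ for every $\tau\le w(s)$. By (1), $\ell(e)\ge w(s)$. Thus we have a summary rule of size $r$.

The last machine runs $\mathsf{PricedGreedy}$ with the reference summary. Take $A$ and $B$ from Lemma 2.1. By (3) and Claim 3.1(a),
$$\begin{aligned}
f(A\cup B)&\le f(S)+f(A\mid S)+\sum_{o\in B}f(o\mid S)\\
&\le f(S)+(1+1/p)\big(\ell(A)+\ell(B)\big)+(p+1)\big(f(T)-f(S)\big)\\
&\le f(S)+(p+1)f(T)\;\le\;(p+2)f(T).
\end{aligned}$$

If $f$ is linear, then $f(B)\le\ell(B)$, because $B$ is disjoint from $S\subseteq H$. By (4),
$$f(A\cup B)\le\ell(A)+\ell(B)+p\big(f(T)-f(S)\big)\le p\,f(T).$$
Lemma 2.1 with $\delta=\varepsilon/(p+3)$ proves both bounds. $\blacksquare$

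## 4 Beating Greedy in Two Rounds

**Theorem 2.** *For every fixed $p$, there is a randomized polynomial-time two-round algorithm for monotone submodular maximization over a $p$-matchoid with expected ratio $\frac34p+O(p^{4/5})$. The constant in the ratio is absolute. With high probability, the memory per machine is $2^{\mathrm{poly}(p)}\sqrt{nr}\log^2n$.*

For $p<32$ this follows from Theorem 1, so assume $p\ge32$. We use a stronger summary, under which dominated sets are worth only about half their price.

**Lemma 4.1.** *There is a summary rule of size $2^{\mathrm{poly}(p)}r\log(2r)$, running in polynomial time for fixed $p$, whose summary includes a supported solution $(S,w)$ such that every feasible $B\subseteq C$ satisfies*
$$f(B)\le\tfrac12\,\ell(B)+O(p^{4/5})\,w(S).$$

*Proof of Theorem 2.* Apply Lemma 2.1 to this rule with $\delta=1/p$. Let $(S,w)$ be the reference solution. The last machine computes $T$ by the general version of $\mathsf{PricedGreedy}$. It also applies the summary rule to $H$, obtaining $(S',w')$. It outputs the best of $S$, $T$ and $S'$. Call the output value $W$.

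Since $A\subseteq H$, the summary of $H$ dominates $A$. Lemma 4.1 and Claim 3.1(a), applied to $(S',w')$, give
$$f(A)\le\big(p/2+O(p^{4/5})\big)W.\tag{6}$$

Now use the prices of $(S,w)$. By (3) and $\ell(A)\le p\,w(S)$,
$$f(A)\le f(S)+\ell(A)+w(S)+(p+1)\big(W-w(S)\big)\le(p+2)W-\ell(B),$$
where the last step uses $\ell(A)+\ell(B)\le p\,w(S)$. Lemma 4.1 therefore yields
$$f(B)\le\tfrac12\big((p+2)W-f(A)\big)+O(p^{4/5})W.$$
Adding $f(A)$ and applying (6), we get $f(A\cup B)\le\big(\frac34p+O(p^{4/5})\big)W$. The factor $1/(1-\delta)$ adds only $O(1)$ to the ratio. $\blacksquare$

The rest of this section proves Lemma 4.1.

**Overview.** We run local search with decreasing thresholds, allowing one element to be replaced by many. An element of $B$ pays about twice its value unless it is blocked by just one fairly light element of the solution. Few valuable elements can be blocked by the same one, since they would form an improving move. However, the search has not seen $B$. We therefore store representatives that turn such a move in $B$ into a move in $R$.

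### 4.1 Two Matroid Tools

Greene and Magnanti [GM75] proved the following. For bases $X,Y$ of a matroid and a partition $X=\bigcup_jX^j$, there is a partition $Y=\bigcup_jY^j$ such that every $(X\setminus X^j)\cup Y^j$ is a base.

**Claim 4.2.** *Let $X$ and $D$ be disjoint independent sets with $D\subseteq\operatorname{span}(X)$. For any partition $X=\bigcup_jX^j$, there is a partition $D=\bigcup_jD^j$ such that every $(D\setminus D^j)\cup X^j$ is independent.*

*Proof.* Extend $D$ to a base $Y$ of $\operatorname{span}(X)$, using new parallel copies of elements of $X$. Restrict the matroid to $X\cup Y$. Both $X$ and $Y$ are bases of the dual. Apply the theorem to the dual, take complements, and set $D^j:=D\cap Y^j$. $\blacksquare$

For a feasible set $I$ and a set $Q$, define the *search tree* of $(I,Q)$ as follows. Each node holds sets $F_i\subseteq E_i$, with $F_i=I_i$ at the root. An element $e$ is *free* at a node if $e\notin\operatorname{span}_i(F_i)$ for every $i$ with $e\in E_i$.

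If no element of $Q$ is free, the node is *dead*. Otherwise it is labelled with a free element $a\in Q$. A labelled node of depth less than $p^2$ has one child for each $i$ with $a\in E_i$, obtained by adding $a$ to $F_i$. The tree has $2^{\mathrm{poly}(p)}$ nodes.

**Claim 4.3.** *Let $|Y|\le p$ and $o\notin I\cup Y$, with $I\cup Y+o$ feasible. If $o$ is free at no dead node, then some label $a\notin I\cup Y$ makes $I\cup Y+a$ feasible.*

*Proof.* Walk down from the root, maintaining $F_i\subseteq\operatorname{span}_i(I_i\cup Y_i)$ for all $i$. The element $o$ is free at every visited node, so that node has a label $a$. If $a$ is not as required, it lies in $\operatorname{span}_i(I_i\cup Y_i)$ for some $i$, and we go to the corresponding child.

Each such step raises $\sum_i\operatorname{rank}_i(F_i)$ by one. The total increase cannot exceed $\sum_i|Y_i|\le p^2$. So a suitable label appears at depth at most $p^2$. $\blacksquare$

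### 4.2 The Summary

Put $\gamma:=p^{-1/5}\le1/2$ and $c:=\lceil p^{2/5}\rceil\ge4$. Let $v$ be the largest singleton value in $R$. If $R$ is empty or $v=0$, take $S=\emptyset$ and $C=\{e:f(e)=0\}$, for which the lemma is trivial.

Otherwise let $\theta_j:=(1-\gamma)^jv$, and let $J\ge1$ be least with $\theta_{J-1}\le v/r$. Call a sequence $P=(a_1,\dots,a_m)$ *$j$-heavy over $S$* if $f(a_l\mid S+a_1+\dots+a_{l-1})\ge\theta_j$ for every $l$.

> **Threshold search.** Start with $S=\emptyset$. In phase $j=0,\dots,J$, apply the following moves, using elements of $R$, until neither is possible.
>
> - **Add** an element $e$ with $S+e$ feasible and $f(e\mid S)\ge\theta_j$.
> - **Replace** an element $s\in S$ with $w(s)\le2\theta_j$ by a sequence $P$ of at most $c$ elements. We require that $P$ is $j$-heavy over $S$, that $(S-s)\cup P$ is feasible, and that $f(P\mid S)\ge c\,\theta_j$.
>
> The weight of an inserted element is the marginal value that was compared with $\theta_j$.

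Let $S^j$ be the solution after phase $j$, and let $S:=S^J$. Let $X$ be the set of removed elements. Repeated insertions of one element are regarded as distinct copies.

By submodularity, $(S,w)$ is supported in the order of insertion. Every element of $S^j$ has weight at least $\theta_j$. Each move raises the total weight by at least $\theta_J\ge v/(4r)$, and that total never exceeds $rv$. So there are $O(r^2)$ moves.

The first move inserts weight $v$, and a replacement removes at most a $2/c$ fraction of the weight it inserts. Consequently,
$$v\le w(S),\qquad w(X)\le\frac4c\,w(S),\qquad f(S\cup X)\le w(S)+w(X)\le2w(S).\tag{7}$$

Call a pair $(j,s)$ *open* if $s\in S^j$ and $w(s)\le2\theta_j$. The thresholds that are at most $w(s)$ sum to at most $w(s)/\gamma$. Hence
$$\sum_{(j,s)\text{ open}}\theta_j\le\frac{2w(S)}\gamma,\qquad\sum_j\theta_j\,|S^j\cap X|\le\frac{4w(S)}{c\gamma}.\tag{8}$$

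For an open pair $(j,s)$, call $P$ *admissible* if it is $j$-heavy over $S^j$ and $(S^j-s)\cup P$ is feasible. No move was available at the end of phase $j$, so
$$\text{every admissible }P\subseteq R\text{ has }|P|<c\text{ and }f(P\mid S^j)<c\,\theta_j.\tag{9}$$

For each open pair, we *store* admissible sequences recursively, beginning with the empty one. For a stored $P$, build the search tree with
$$I=(S^j-s)\cup P,\qquad Q=\{a\in R:(P,a)\text{ is admissible}\},$$
and store $(P,a)$ for each label $a$ of this tree. By (9), the recursion has depth less than $c$.

The summary consists of an element of value $v$, the weighted sets $S^j$, and all these trees. An element $e$ belongs to $C$ if:

- **(C1)** $f(e)\le v$;
- **(C2)** for every $j$ with $S^j+e$ feasible, $f(e\mid S^j)<\theta_j$;
- **(C3)** for every open pair and every stored $P$ with $(P,e)$ admissible, $e$ is free at no dead node of the tree of $P$.

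Every element of $R$ meets these conditions. Since $J=O(\log(2r)/\gamma)$, the summary has the stated size. The set $C$ is determined by the listed elements, the open pairs and the shapes of the trees. This gives the required bound on the number of possible sets $C$.

### 4.3 Proof of Lemma 4.1

Order $B$ arbitrarily and let $u(o):=f(o\mid B_{<o})$. Then $u(B)=f(B)$, and $u(o)\le v$ by (C1). For $1\le j\le J$, define
$$B^j:=\{o\in B\setminus(S\cup X):\theta_{j-1}\le u(o)<\theta_{j-2}\},\qquad B^*:=\bigcup_jB^j.$$
Since $\gamma\le1/2$, each $o\in B^j$ satisfies
$$\theta_j\le(1-\gamma)u(o),\qquad u(o)\le(1+6\gamma)\theta_j\le4\theta_j.\tag{10}$$
The elements with $u(o)<\theta_{J-1}$ contribute at most $v\le w(S)$ in total.

**Dividing the price among classes.** For each matroid, let $D(i)\subseteq S_i$ attain $\ell_i(B^*)$. Weights are positive, so $D(i)$ is spanned by $B^*_i$ after contracting $S_i\setminus D(i)$. Claim 4.2 partitions $D(i)$ into sets $D(i,j)$ such that $(S_i\setminus D(i,j))\cup B^j_i$ is independent.

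We need the same property with $S^j$ in place of $S$. Augment $S^j_i\setminus D(i,j)$ from the independent set $\big((S^j_i\cap S)\setminus D(i,j)\big)\cup B^j_i$. This takes in all but at most $|S^j_i\cap X|$ elements of $B^j_i$. We *drop* those elements, for every $i$, and write $\bar B^j$ for the rest of $B^j$.

At most $p|S^j\cap X|$ elements of $B^j$ are dropped. By (8) and (10), the dropped elements have total $u$-value at most $16p\,w(S)/(c\gamma)$.

**Assigning partners.** Fix $i$ and $j$. Choose a maximal $F\subseteq\bar B^j_i$ with $S^j_i\cup F$ independent, and contract $(S^j_i\setminus D(i,j))\cup F$. In this contraction, $\bar B^j_i\setminus F$ is independent and is spanned by the independent set $D(i,j)\cap S^j$.

Hall's theorem, applied to the fundamental circuits, gives an injection $\phi:\bar B^j_i\setminus F\to D(i,j)\cap S^j$ such that
$$(S^j_i\cup F)-\phi(o)+o\ \text{ is independent in }M_i.\tag{11}$$
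Call $\phi(o)$ the *partner* of $o$ in $M_i$. The *charge* of $o$ is the sum of its partners' weights over all matroids. The total charge is at most $\ell(B^*)\le\ell(B)$.

Call $o\in\bar B^j$ *paid* if its charge is at least $2\theta_j$. By (10), the paid elements have total $u$-value at most
$$\tfrac12(1+6\gamma)\,\ell(B)\le\tfrac12\ell(B)+3\gamma p\,w(S).$$

**Unpaid elements.** Each partner of $o\in\bar B^j$ has weight at least $\theta_j$. So an unpaid element has a partner in at most one matroid. If it has none, then $S^j+o$ is feasible, and (C2) gives $f(o\mid S^j)<\theta_j$. Otherwise its only partner $s$ forms an open pair $(j,s)$.

Fix an open pair, and let $U$ be the set of unpaid elements of $\bar B^j$ with partner $s$. Each matroid assigns at most one of them to $s$, and its other elements from $U$ lie in its set $F$. Thus $|U|\le p$, and (11) shows that $(S^j-s)\cup U$ is feasible.

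Start with $P$ empty. We maintain that $P$ is stored and disjoint from $U$, and that $(S^j-s)\cup P\cup U$ is feasible. Suppose some $o\in U$ has $f(o\mid S^j\cup P)\ge\theta_j$. Then $(P,o)$ is admissible. By (C3), we may apply Claim 4.3 to the tree of $P$ with $Y=U-o$. Append the resulting label to $P$, delete $o$ from $U$, and call $o$ *exceptional*. This preserves the invariant.

By (9), the process stops after fewer than $c$ steps, at a sequence $P_{j,s}$ with $f(P_{j,s}\mid S^j)<c\,\theta_j$. Every element still in $U$ has $f(o\mid S^j\cup P_{j,s})<\theta_j$. By (8) and (10), the exceptional elements of all open pairs have total $u$-value at most $8c\,w(S)/\gamma$.

**The remaining elements.** Let $Z:=S\cup X\cup\bigcup_{(j,s)}P_{j,s}$. By (7) and (8),
$$f(Z)\le(2+2c/\gamma)\,w(S).$$
Each element of $B$ not yet counted either lies in $S\cup X$, or lies in some $B^j$ and has $f(o\mid Z)<\theta_j$. In both cases $f(o\mid Z)\le(1-\gamma)u(o)$. On the other hand,
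$$\sum_{o\in B}\big(u(o)-f(o\mid Z\cup B_{<o})\big)=f(B)-f(B\mid Z)\le f(Z),$$
and every term of this sum is nonnegative. So the remaining elements have total $u$-value at most $f(Z)/\gamma$.

Adding all contributions,
$$f(B)\le\tfrac12\ell(B)+O\Big(\gamma p+\frac p{c\gamma}+\frac c{\gamma^2}\Big)w(S)=\tfrac12\ell(B)+O(p^{4/5})\,w(S).\qquad\blacksquare$$

## 5 A Single Matroid

**Theorem 3.** *For every $\varepsilon\in(0,1)$, there is a randomized polynomial-time two-round algorithm for monotone submodular maximization over one matroid with expected ratio $2+\varepsilon$. With high probability, it uses $\sqrt{nr}\cdot\mathrm{poly}(1/\varepsilon)\cdot\log n$ memory per machine.*

**Notation.** Let $F(x)$ be the expected value of $f$ on a set that contains each $e$ independently with probability $x_e$. The derivatives $\partial_eF$ lie in $[0,f(e)]$ and are non-increasing in $x$. For every set $Y$ and point $z$, monotonicity and submodularity give
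$$f(Y)\le F(z)+\sum_{e\in Y}\partial_eF(z).\tag{12}$$
Any point $z$ of the matroid polytope can be rounded in polynomial time to an independent set of expected value at least $F(z)$ [CCPV11].

We estimate values and derivatives of $F$ by sampling. Polynomially many samples make all the estimates below accurate, except with total probability $\delta/n$. For the analysis, replace any inaccurate estimate by the exact value. This changes the expected output by at most $\delta\cdot\mathrm{opt}$.

**Overview.** The first round averages marginal values along the segment from $\mathbf 1_S$ to the origin. The second averages them along a segment from $\mathbf 1_S$ to a new feasible point. The second segment lies coordinatewise above the first, so the first round's certificates remain valid on it. With one matroid, every point of this segment can be rounded without loss.

### 5.1 The Summary

Define
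$$\Phi(S):=\int_0^1F(\lambda\mathbf 1_S)\,\frac{d\lambda}\lambda,\qquad c_S(e):=\int_0^1\partial_eF(\lambda\mathbf 1_S)\,d\lambda .$$
Give each $s\in S$ the weight $w(s):=c_S(s)$. Integrating along the segment shows that $w(S)=f(S)$.

Adding an element $e\notin S$ raises $\Phi$ by $c_S(e)$. Replacing $s$ by $e$ raises it by at least $c_S(e)-w(s)$. For $e\notin S$, the price $\ell(e)$ is zero if $S+e$ is independent. Otherwise it is the least weight of an element of $S$ in the circuit of $S+e$. For $e\in S$, we have $\ell(e)=c_S(e)$.

Let $v$ be the largest singleton value in $R$, and put $\eta:=\delta v/r$. If $R$ is empty or $v=0$, take $S=\emptyset$ and $\eta=v=0$.

Otherwise start from $S=\emptyset$ and estimate each $c_S(e)$, for $e\in R$, to within $\eta$. If the estimate of $c_S(e)-\ell(e)$ exceeds $3\eta$ for some $e\in R\setminus S$, insert $e$. If this creates a circuit, remove its element of $S$ with least estimated weight. Repeat with fresh estimates.

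Each step raises $\Phi$ by at least $\eta$, and $0\le\Phi\le rv$. So there are at most $r^2/\delta$ steps. At termination, $R$ is contained in
$$C:=\{e:f(e)\le v,\ c_S(e)\le\ell(e)+5\eta\}.$$
Define $C^+$ in the same way with $9\eta$. The test accepts $e$ if $f(e)\le v$ and the estimate of $c_S(e)-\ell(e)$ is at most $7\eta$. The set $S$ and an element of value $v$ form a summary of size $r+1$.

### 5.2 Proof of Theorem 3

Let $S$ be the reference solution and $\mathcal P$ the matroid polytope restricted to $H$. Let $\bar v\le\mathrm{opt}$ be the largest singleton value in $H$. If $\bar v=0$, then $f(A\cup B)=0$ and any output will do, so assume $\bar v>0$. For $x\in\mathcal P$, put
$$z_\lambda:=(1-\lambda)\mathbf 1_S+\lambda x,\qquad g:=\int_0^1\nabla F(z_\lambda)\,d\lambda.$$

The last machine first finds $x\in\mathcal P$ such that
$$\langle g,y-x\rangle\le\delta\bar v\quad\text{for all }y\in\mathcal P.\tag{13}$$
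To do so, note that $g$ is the gradient of
$$\Psi(x):=\int_0^1\big(F(z_\lambda)-f(S)\big)\frac{d\lambda}{\lambda}.$$
On $\mathcal P$ we have $|\Psi|\le2r\bar v$, and the second derivatives in coordinates of $H$ are at most $\bar v$ in absolute value.

Starting at $x=\mathbf 1_S$, estimate each coordinate of $g$ in $H$ to within $\delta\bar v/(8r)$. Find $y\in\mathcal P$ that maximizes the estimate of $\langle g,y-x\rangle$. If that estimate is at most $\frac34\delta\bar v$, then (13) holds. Otherwise, move a $\delta/(8r^2)$ fraction of the way to $y$. This raises $\Psi$ by at least $\delta^2\bar v/(32r^2)$, so polynomially many steps suffice.

Let $\Gamma:=\max_{\lambda\in[0,1]}F(z_\lambda)$. The machine estimates $F(z_\lambda)$ to within $\delta\bar v$ on a grid of spacing $\delta/(2r)$, and rounds the best point. Given $x$, the output has expected value at least $\Gamma-3\delta\bar v$.

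We now bound $f(A\cup B)$. Since $z_\lambda\ge(1-\lambda)\mathbf 1_S$, we have $g_e\le c_S(e)$ for every $e\in E$. As $B\subseteq C^+$, Claim 3.1(a) gives
$$g(B)\le\ell(B)+9\delta\bar v.$$

For $A$, take $K$ from Claim 3.1(b) and use (13) with $y=\mathbf 1_{A\cup K}$. We get
$$g(A)-g(S\setminus K)=\langle g,y-\mathbf 1_S\rangle\le\langle g,x-\mathbf 1_S\rangle+\delta\bar v=F(x)-f(S)+\delta\bar v.$$
Moreover, $g(S\setminus K)\le w(S\setminus K)\le\ell(A)$.

Finally, integrate (12) along the segment, and use $\ell(A)+\ell(B)\le w(S)=f(S)$:
$$f(A\cup B)\le\Gamma+g(A)+g(B)\le\Gamma+F(x)+10\delta\bar v\le2\Gamma+10\delta\bar v.$$
By Lemma 2.1, the output has expected value at least $(1/2-O(\delta))\,\mathrm{opt}$. Taking $\delta$ to be a small constant multiple of $\varepsilon$ completes the proof. $\blacksquare$

## References

- **[ABM19]** S. Assadi, M. Bateni, V. Mirrokni. Distributed weighted matching via randomized composable coresets. ICML 2019.
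- **[AK17]** S. Assadi, S. Khanna. Randomized composable coresets for matching and vertex cover. SPAA 2017.
- **[BENW15]** R. Barbosa, A. Ene, H. Nguyen, J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. ICML 2015.
- **[BENW16]** R. Barbosa, A. Ene, H. Nguyen, J. Ward. A new framework for distributed submodular maximization. FOCS 2016.
- **[BFLS26]** N. Buchbinder, M. Feldman, S. Liu, S. Sarkar. Semi-streaming algorithms for submodular maximization under random arrival order. arXiv:2605.14296.
- **[CCPV11]** G. Călinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput., 2011.
- **[DW92]** A. Dress, W. Wenzel. Valuated matroids. Adv. Math., 1992.
- **[FNW78]** M. Fisher, G. Nemhauser, L. Wolsey. An analysis of approximations for maximizing submodular set functions II. Math. Programming Study, 1978.
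- **[FW14]** Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput., 2014.
- **[FW26]** M. Feldman, J. Ward. Submodular maximization over a matroid $k$-intersection: Multiplicative improvement over greedy. arXiv:2602.08473.
- **[GJS21]** P. Garg, L. Jordan, O. Svensson. Semi-streaming algorithms for submodular matroid intersection. IPCO 2021.
- **[GM75]** C. Greene, T. Magnanti. Some abstract pivot algorithms. SIAM J. Appl. Math., 1975.
- **[HM89]** S. Hart, A. Mas-Colell. Potential, value, and consistency. Econometrica, 1989.
- **[HW23]** C.-C. Huang, J. Ward. FPT-algorithms for the $\ell$-matchoid problem with a coverage objective. SIAM J. Discrete Math., 2023.
- **[KMVV13]** R. Kumar, B. Moseley, S. Vassilvitskii, A. Vattani. Fast greedy algorithms in MapReduce and streaming. SPAA 2013.
- **[LPP08]** Z. Lotker, B. Patt-Shamir, S. Pettie. Improved distributed approximate matching. SPAA 2008.
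- **[LSV10]** J. Lee, M. Sviridenko, J. Vondrák. Submodular maximization over multiple matroids via generalized exchange properties. Math. Oper. Res., 2010.
- **[LV19]** P. Liu, J. Vondrák. Submodular optimization in the MapReduce model. SOSA 2019.
- **[MZ15]** V. Mirrokni, M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. STOC 2015.
- **[NET21]** S. Nikolakaki, A. Ene, E. Terzi. An efficient framework for balancing submodularity and cost. KDD 2021.
- **[PS17]** A. Paz, G. Schwartzman. A $(2+\varepsilon)$-approximation for maximum weight matching in the semi-streaming model. SODA 2017.
- **[ST25]** N. Singer, T. Thiery. Better approximation for weighted $k$-matroid intersection. STOC 2025.
- **[ST26]** N. Singer, T. Thiery. Submodular maximization over many matroids via ordered local search. arXiv:2607.00843.
- **[Str26a]** Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684.
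- **[Str26b]** Submodular maximization over $p$-systems in one random pass. arXiv:2612.12415.
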